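# Optimal Lower Bounds on the Lengths of Branch-and-Cut Proofs with Split and Semidefinite Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study branch-and-cut proofs of infeasibility for 0-1 integer programs, with branching on variables. For every fixed $K$ we construct an explicit family of infeasible programs with $n$ variables and $O(n)$ nonzero coefficients. Every proof for these programs has length $2^{\Omega(n)}$, provided each cut is implied, over the 0-1 points, by at most $Kn$ earlier inequalities. As a consequence, proofs which use split cuts and the semidefinite $N_+$-cuts of Lovász and Schrijver require length $2^{\Omega(n)}$ on one such family. Cuts may have arbitrary coefficients and may be reused. The bound matches complete enumeration up to the constant in the exponent. The best earlier bound for $N_+$-cuts with reuse was $2^{\Omega(n^{1/(3+\eta)})}$, for any fixed $\eta>0$.

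**Key words.** Branch-and-cut, split cuts, matrix cuts, proof complexity.

## 1 Introduction

A branch-and-cut algorithm which declares a 0-1 program infeasible leaves behind a proof, consisting of its branchings and its cuts. Complete enumeration gives a proof of length less than $2^{n+1}$ for any infeasible program in $n$ variables. It is natural to ask whether strong cutting planes can always reduce this to $2^{o(n)}$, at least for sparse programs.

Pudlák (1997) proved an exponential lower bound for Gomory-Chvátal (G-C) cuts. Dash (2002, Theorem 5.8) extended it to proofs which combine branching on variables with G-C cuts, lift-and-project cuts and $N_0$-cuts. His bound is $2^{\Omega((p/\log p)^{1/3})}$ for a system with $\Theta(p^2)$ variables. He asked for lower bounds for split cuts and for $N_+$-cuts, and later obtained one for split cuts (Dash 2010).

Filmus, Hrubeš and Lauria (2016) extended Pudlák's method to arbitrary sound inferences from two inequalities. Further bounds came from random formulas of logarithmic width (Hrubeš and Pudlák 2017; Fleming, Pankratov, Pitassi and Robere 2017) and from lifting (Garg, Göös, Kamath and Sokolov 2018; de Rezende and Vinyals 2025). In these results the exponent is sublinear in the size of the system.

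For $N_+$-cuts, exponential bounds were long known only when each derived inequality is used once; see Pitassi and Segerlind (2012). The work closest to ours is that of Sheshadri (2026), who removed this restriction. For every fixed $\eta>0$ he proves a bound of $2^{\Omega(p)}$ for systems with $\Theta(p^{3+\eta})$ variables and $O(p^{5+2\eta})$ constraints.

In this paper we obtain the bound $2^{\Omega(n)}$ for explicit systems with $n$ variables and $O(n)$ nonzero coefficients. The exponent is thus linear both in the dimension and in the number of nonzeros. The bound holds for branch-and-cut proofs with split cuts and $N_+$-cuts (Theorem 5.6), and so for all the cuts considered by Dash. More generally, for each fixed $K$ there is a family for which it holds whenever every cut follows from at most $Kn$ earlier inequalities (Theorem 5.5).

As in Dash's theorem, branching is on variables. Also, Sheshadri permits sums of products of derived inequalities, and our bound covers such a step only when it involves $O(n)$ inequalities.

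We divide the variables into two groups $x$ and $y$. Following Sheshadri, we attach to each $y$ a signed measure on the points $x$, built from a parity contradiction on an expander. We show that, for a suitable $y$, every inequality in a short proof is violated only on a set of tiny measure, once a few points $x$ have been deleted. Two steps are new.

* The measure obeys an approximate union bound for $Kn$ inequalities, whatever their right-hand sides are (Proposition 5.1).
* A small deletion, which does not depend on $y$, essentially squares the measure of a violated set (Proposition 5.2). This cancels the loss in the union bound.

Deleting points line by line is an idea of Haken and Cook (1999), also used by Garg et al. (2018). Other sources are named where they are used.

Sections 2 and 3 define the cuts and proofs. Section 4 constructs the programs and the signed measures. Section 5 proves the lower bounds, and Section 6 lists some questions. Apart from linear programming theory, the only result we use without proof is the existence of explicit expanders.

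## 2 Cuts with Few Premises

Consider a system of linear inequalities in $w\in\mathbb R^n$ which includes the bounds $0\le w_j\le 1$, and let $P$ be the polytope it defines. A linear inequality with real coefficients is a *$p$-premise cut* for the system if some subsystem of at most $p$ inequalities implies it on $\{0,1\}^n$. The members of this subsystem are its *premises*.

A *split cut* (Cook, Kannan and Schrijver 1990) is an inequality valid for both $P\cap\{\pi^Tw\le\pi_0\}$ and $P\cap\{\pi^Tw\ge\pi_0+1\}$, for some integral $\pi,\pi_0$. This class includes G-C cuts, lift-and-project cuts and all inequalities valid for $P$.

An inequality $a^Tw\le\beta$ is an *$N_+$-cut* (Lovász and Schrijver 1991) if
$$
\beta-a^Tw=\sum_{j=1}^n\Big(w_j\ell_j(w)+(1-w_j)\ell'_j(w)+\lambda_j(w_j^2-w_j)\Big)+\sigma(w). \tag{1}
$$
Here $\ell_j,\ell_j'$ are nonnegative combinations of the slacks of the system, the $\lambda_j$ are real, and $\sigma$ is a sum of squares of affine functions. The $N$-cuts and $N_0$-cuts are special cases.

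**Lemma 2.1** *An inequality valid for $P$ is an $(n+1)$-premise cut, and a split cut is a $(2n+2)$-premise cut. An $N_+$-cut becomes a $2n$-premise cut after $2n$ inequalities valid for $P$ are added to the system.*

**Proof:** An inequality valid for a polyhedron in $\mathbb R^n$ is implied by at most $n+1$ of its defining inequalities. This follows from linear programming duality, or from Helly's theorem if the polyhedron is empty. Applying this to $P$, and to the two sides of a split, gives the first two claims. By (1), an $N_+$-cut holds at each 0-1 point satisfying $\ell_j\ge0$ and $\ell'_j\ge0$ for all $j$. □

## 3 Branch-and-Cut Proofs with Few Premises

A *branch-and-cut proof* of infeasibility is a rooted binary tree with a sequence of cuts at each node. Each non-leaf node branches on a variable $w_j$, imposing $w_j\le0$ on one child and $w_j\ge1$ on the other. Each cut is derived from the input system together with the branching inequalities and cuts which precede it on the path from the root. Every leaf ends with $0\le-1$.

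The *length* is the number of cuts plus the number of branchings. A proof without branching is a *cutting-plane proof*. If all its cuts are $p$-premise cuts, we call it a *$p$-premise proof*. An inequality may serve as a premise any number of times. Lemma 2.1 gives the following.

**Lemma 3.1** *A branch-and-cut proof of length $L$ which uses split cuts and $N_+$-cuts can be converted into a $4n$-premise branch-and-cut proof of length at most $(2n+1)L$.* □

## 4 Sparse Programs and Signed Measures

Logarithms are to base 2, and $\mathbb E$ denotes a uniform average. We often use the estimate $\binom ij\le(3i/j)^j$.

For some constant $h>0$ there is an infinite family of loopless 3-regular multigraphs $G=(V,E)$, constructible in polynomial time, such that
$$|\partial U|\ge h|U|\qquad\text{for all }U\subseteq V\text{ with }|U|\le|V|/2.$$
Here $\partial U$ is the set of edges leaving $U$; see, for example, Sheshadri (2026, Lemma 4.1). Let $k=|E|$. Choose signs $\omega_v\in\{\pm1\}$, $v\in V$, whose product is $-1$. The equations
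$$\prod_{e\ni v}z_e=\omega_v\qquad(v\in V) \tag{2}$$
have no solution $z\in\{\pm1\}^E$, as one sees by multiplying them.

Fix a positive integer $K$. We choose an even integer $t$, sufficiently large in terms of $K$ and $h$, and then take $k$ sufficiently large in terms of $t$. Put
$$
b=t^4,\quad s=6b^3,\quad r=sb,\quad d=\lfloor hk/36\rfloor,\quad \tau=2^{-tk},\quad \Theta=2^{bd/50}.
$$
In estimates which mention $t$, implied constants depend only on $K$ and $h$. Thus
$$\log\Theta=\Omega(t^4k),\qquad \Theta\ge1/\tau\ge2^{100k}. \tag{3}$$

Let $\mathbb F$ be the field with $2^b$ elements, with trace map $\mathrm{Tr}:\mathbb F\to\{0,1\}$. Let $\Sigma=\mathbb F\times\{0,1\}$, and let $\Gamma$ be the set of polynomials over $\mathbb F$ of degree less than $r$. For $u=(\xi,\epsilon)\in\Sigma$ and $Q\in\Gamma$ define
$$g(u,Q)=(-1)^{\mathrm{Tr}\,Q(\xi)+\epsilon}.$$
For fixed $Q$, each sign is attained by exactly $2^b$ elements $u$. For uniformly random $Q$, the signs $(-1)^{\mathrm{Tr}\,Q(\xi)}$ at any $r$ distinct points $\xi$ are independent and unbiased.

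Each edge $e$ receives $b+1$ binary variables encoding an element $x_e\in\Sigma$, and $rb$ binary variables encoding an element $y_e\in\Gamma$. There are $n=k(b+1+rb)$ variables in all. The 0-1 points are the pairs $(x,y)\in X\times Y$, where $X=\Sigma^E$ and $Y=\Gamma^E$.

For each vertex $v$, consider every assignment to the variables of its three edges for which $\prod_{e\ni v}g(x_e,y_e)\ne\omega_v$. Exclude it by the inequality
$$\sum_{j\in J_0}w_j+\sum_{j\in J_1}(1-w_j)\ge1, \tag{4}$$
where $J_0$ and $J_1$ index the variables it sets to 0 and to 1. Let $\mathcal T_{K,n}$ consist of these inequalities and the bounds $0\le w_j\le1$.

Since (2) is unsolvable, $\mathcal T_{K,n}$ has no 0-1 solution. For fixed $K$ it can be constructed in polynomial time and has $O(n)$ inequalities. Each has a bounded number of nonzero coefficients, all equal to $\pm1$.

We next recall the linear functional which Grigoriev (2001) and Schoenebeck (2008) associate with parity equations. Write functions on $\{\pm1\}^E$ as $f=\sum_{I\subseteq E}\hat f(I)\chi_I$, where $\chi_I=\prod_{e\in I}z_e$. Let $\|f\|_*=\sum_I|\hat f(I)|$; this norm is submultiplicative. Define
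$$\mathcal L(\chi_I)=\prod_{v\in U}\omega_v\qquad\text{if }I=\partial U\text{ with }|U|\le|V|/3,$$
and $\mathcal L(\chi_I)=0$ if there is no such $U$. As $G$ is connected, $U$ is unique when it exists. Extend $\mathcal L$ linearly. Then
$$\mathcal L(1)=1,\qquad|\mathcal L(f)|\le\|f\|_*\le2^k\,\mathbb E|f|. \tag{5}$$

**Lemma 4.1** *(i) If $f$ depends only on the three edges at $v$, and vanishes whenever equation (2) holds at $v$, then $\mathcal L(f)=0$.*

*(ii) If $\sigma$ is a sum of squares of polynomials of degree at most $d$, then $\mathcal L(\sigma)\ge0$ and $\mathcal L(\sigma^2)\le4^k\mathcal L(\sigma)^2$.*

**Proof:** Call a set of the form $\partial U$ a *boundary*. Boundaries are closed under symmetric difference. A boundary with at most $4d$ edges equals $\partial U$ for some $U$ with $|U|\le4d/h\le|V|/6$. Hence
$$\mathcal L(\chi_I\chi_J)=\mathcal L(\chi_I)\mathcal L(\chi_J)\qquad\text{if $I$ is a boundary and }|I|,|J|\le4d. \tag{6}$$
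Indeed, both sides vanish if $J$ is not a boundary. Otherwise the two small vertex sets have a symmetric difference of size at most $|V|/3$.

In (i) we have $f=-\omega_v\chi_{\partial\{v\}}f$, so (6) gives $\mathcal L(f)=-\mathcal L(f)$.

For (ii), call two sets of size at most $d$ equivalent if their symmetric difference is a boundary. Choose a representative in each class, and let $\bar I$ be that of $I$. For $f$ of degree at most $d$, put
$$\bar f=\sum_I\hat f(I)\,\mathcal L(\chi_{I\triangle\bar I})\,\chi_{\bar I}.$$
Since $\chi_I\chi_J=\chi_{I\triangle\bar I}\chi_{\bar I\triangle J}$, equation (6) shows that $\mathcal L(ff')=\mathcal L(\bar ff')$ whenever $f'$ has degree at most $3d$.

In particular $\mathcal L(f^2)=\mathcal L(\bar f^2)$, which is the sum of the squared coefficients of $\bar f$. So $\mathcal L(f^2)\ge0$ and $\|\bar f\|_*^2\le2^k\mathcal L(f^2)$. For $f_1,f_2$ of degree at most $d$, replacing one factor at a time gives
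$$\mathcal L(f_1^2f_2^2)=\mathcal L(\bar f_1^2\bar f_2^2)\le\|\bar f_1\|_*^2\|\bar f_2\|_*^2\le4^k\mathcal L(f_1^2)\mathcal L(f_2^2).$$
Sum this over all pairs of squares in $\sigma$. □

For $y\in Y$ and $z\in\{\pm1\}^E$, let
$$X(y,z)=\{x\in X: g(x_e,y_e)=z_e\text{ for all }e\}.$$
This is a product of $k$ sets of size $2^b$. For $F:X^\ell\to\mathbb R$, let $F_y(z)$ be the average of $F$ over $X(y,z)^\ell$, and define
$$\mu_y(F)=\mathcal L(F_y).$$
Adding unused arguments to $F$ does not change $F_y$. For a set $S$ we write $\mu_y(S)=\mu_y(1_S)$.

If $f:X\to\mathbb R$, then $f_y(z)=\mathbb E_x\big[f(x)\prod_e(1+z_eg(x_e,y_e))\big]$. Together with (5), this gives
$$|\mu_y(f)|\le2^k\,\mathbb E|f|,\qquad\mathbb E_y\,\mu_y(f)=\mathbb Ef. \tag{7}$$

We now show that, for most $y$, the signed measure $\mu_y$ is almost nonnegative on a given nonnegative function. We begin with one edge. For a function $\Psi$ from $\Sigma^\ell$ to a Euclidean space, and $\zeta=\pm1$, put
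$$A_{Q,\zeta}\Psi=\mathbb E_u\Big[\Psi(u)\prod_{i=1}^\ell\big(1+\zeta g(u_i,Q)\big)\Big].$$

**Lemma 4.2** *Let $\ell\le s$, let $q\ge2$ be even with $q\ell\le r$, and let $\gamma=2^{-b/5}$. Then*
$$\mathbb E_Q\|A_{Q,\zeta}\Psi-\mathbb E\Psi\|^q\le\gamma^q\,\mathbb E\|\Psi\|^q .$$

**Proof:** The difference equals $\sum_J\zeta^{|J|}T_J$, where $J$ runs over the nonempty subsets of $\{1,\dots,\ell\}$ and $T_J=\mathbb E_u[\Psi(u)\prod_{i\in J}g(u_i,Q)]$.

Expand $\|T_J\|^q=\langle T_J,T_J\rangle^{q/2}$ using $q$ independent copies of $u$. The product of the $q|J|\le r$ signs has mean zero over $Q$, unless the corresponding field elements can be matched in equal pairs. There are at most $r^{q|J|/2}$ matchings, so this event has probability at most $(r2^{-b})^{q|J|/2}$. By the Cauchy-Schwarz inequality,
$$\mathbb E_Q\|T_J\|^q\le(r2^{-b})^{q|J|/4}\big(\mathbb E\|\Psi\|^2\big)^{q/2}\le(r2^{-b})^{q|J|/4}\,\mathbb E\|\Psi\|^q.$$
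Minkowski's inequality now gives the claim with $(1+(r2^{-b})^{1/4})^\ell-1$ in place of $\gamma$. This number is at most $\gamma$ for large $t$, because $r$ and $s$ are polynomial in $b$. □

Approximation by low-degree sums of squares through matrix square roots is a method from the study of semidefinite relaxations, due to Lee, Raghavendra and Steurer (2015). For recent exponential bounds in that setting, see Kothari and Lin (2026) and the preprint [22]. We claim no novelty for the method, and prove the form we need.

**Proposition 4.3** *Let $\ell\le s$ and $F:X^\ell\to[0,\infty)$. There are numbers $\rho_y(F)\ge0$, $y\in Y$, with the following properties.*

*(i) For each $y$ we can write $F_y=\sigma+\delta$, where $\sigma$ is a sum of squares of polynomials of degree at most $d$ and $\|\sigma\|_*+\Theta^5\|\delta\|_*\le\rho_y(F)$.*

*(ii) For every even $q\ge2$ with $q\ell\le r$, we have $\mathbb E_y\,\rho_y(F)^q\le4^{kq}\,\mathbb EF^q$.*

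**Proof:** Number the edges $1,\dots,k$, and regard $F$ as a function of $k$ blocks, each in $\Sigma^\ell$. Put $\lambda=2^{b/10}$, so that $\lambda^2\gamma=1$ and $\lambda^d=\Theta^5$. Let $v_i(z)$ be the vector with entries $\lambda^{-|I|}\chi_I(z)$, for $I\subseteq\{1,\dots,i\}$. Matrices carry the Frobenius norm.

We construct positive semidefinite matrices $H_i$ of order $2^i$. The matrix $H_i$ depends on $y_1,\dots,y_i$ and on blocks $i+1,\dots,k$, and satisfies
$$v_i(z)^TH_iv_i(z)=(A_{y_1,z_1}\otimes\dots\otimes A_{y_i,z_i})F\qquad\text{for all }z. \tag{8}$$
Start with $H_0=F$. Given $H_i$, let $H_\pm=A_{y_{i+1},\pm1}H_i$, where the average is over block $i+1$. These matrices are positive semidefinite. Let $R_\pm$ be their positive semidefinite square roots, and put
$$\Delta=R_+-R_-,\qquad M=\tfrac12\big[\,R_++R_-\quad\lambda\Delta\,\big],\qquad H_{i+1}=M^TM.$$
Then $Mv_{i+1}(z)=R_{z_{i+1}}v_i(z)$, which proves (8) for $i+1$.

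To bound $H_{i+1}$ we use
$$\|\Delta^2\|\le\|H_+-H_-\|, \tag{9}$$
a special case of an inequality of Ando (1988). To verify it, let $\varphi$ be a unit eigenvector of $\Delta$ with eigenvalue $\kappa$. We have $2(H_+-H_-)=\Delta(R_++R_-)+(R_++R_-)\Delta$, and so
$$|\varphi^T(H_+-H_-)\varphi|=|\kappa|\,\varphi^T(R_++R_-)\varphi\ge\kappa^2.$$
Squaring and summing over an orthonormal eigenbasis gives (9).

Now $\|H_{i+1}\|=\|MM^T\|$ and $MM^T=\frac12(H_++H_-)+\frac14(\lambda^2-1)\Delta^2$. Hence
$$\|H_{i+1}\|\le\tfrac12\|H_+\|+\tfrac12\|H_-\|+\tfrac14\lambda^2\|H_+-H_-\|.$$
Write $[H]=(\mathbb E\|H\|^q)^{1/q}$, averaging over all arguments. Apply Lemma 4.2 to block $i+1$, with the other arguments fixed. It gives $[H_\pm]\le(1+\gamma)[H_i]$ and $[H_+-H_-]\le2\gamma[H_i]$. Therefore
$$[H_{i+1}]\le\big(1+\gamma+\tfrac12\big)[H_i]\le2[H_i].$$
Setting $\rho_y(F)=2^k\|H_k\|$ proves (ii).

By (8), $F_y=\sum_{I,J}H_k(I,J)\lambda^{-|I|-|J|}\chi_I\chi_J$. Let $\sigma$ be the part with $|I|,|J|\le d$, and let $\delta$ be the rest. A principal submatrix of $H_k$ is positive semidefinite, so $\sigma$ is a sum of squares as required. Each term of $\delta$ carries a factor of at most $\lambda^{-d}=\Theta^{-5}$. Since $\sum_{I,J}|H_k(I,J)|\le2^k\|H_k\|$, part (i) follows. □

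We say that $y$ is *good* for $F$ if $\rho_y(F)\le\Theta$. In that case Proposition 4.3(i), Lemma 4.1(ii) and (5) give
$$\mu_y(F)\ge-\Theta^{-4},\qquad\mathcal L(F_y^2)\le4^k\big(\mu_y(F)+\Theta^{-4}\big)^2+3\Theta^{-3}. \tag{10}$$
For the second inequality we used $0\le\mathcal L(\sigma)\le\mu_y(F)+\Theta^{-4}$ and $\|2\sigma\delta+\delta^2\|_*\le3\Theta^{-3}$.

Suppose that $0\le F\le1$. Apply Markov's inequality, with $q=r$ if $\ell=1$ and with $q=b$ if $\ell=s$. By (3),
$$\Pr_y[y\text{ is not good for }F]\le\begin{cases}\Theta^{-r/2}&\text{if }\ell=1,\\ \Theta^{-b/2}&\text{if }\ell=s.\end{cases} \tag{11}$$

## 5 Bounds for cutting-plane and branch-and-cut proofs

We first treat sets defined by many inequalities. Put $m=3Krbk$, so that $m\ge Kn+1$. Fix $X'\subseteq X$ and functions $a_1,\dots,a_m:X\to\mathbb R$. A *cell* for these data is a set
$$C=\{x\in X':a_i(x)\in J_i\text{ for }i=1,\dots,m\},$$
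where each $J_i$ has the form $(-\infty,\beta_i]$, $(-\infty,\beta_i)$ or $\mathbb R$.

There can be too many cells to apply (11) to each of them. We therefore assemble every cell, up to a small error, from a much smaller family of functions. The construction is modelled on the protocol of Babai, Frankl and Simon (1986) for disjointness under product distributions.

**Proposition 5.1** *Fix $X'$ and $a_1,\dots,a_m$. For all but a fraction $2^{-10k}$ of the points $y$, every cell $C$ satisfies $\mu_y(C)\ge-\tau$.*

**Proof:** Put $Z=t^3k$, $W=m/t$ and $\theta=Z/(12m)$. Note that $Z,W\le m$.

For each $f:X\to[0,1]$ and each $i$, fix a number $\alpha$ and a function $f^+$ such that $0\le f^+\le f$, $\mathbb Ef^+=\theta\,\mathbb Ef$, and
$$a_i\ge\alpha\text{ on the support of }f^+,\qquad a_i\le\alpha\text{ on the support of }f-f^+.$$
To obtain them, collect the mass of $f$ in decreasing order of $a_i$, splitting the mass of one point if necessary.

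From a state $(f,i)$ we allow three moves:

* *advance* to $(f-f^+,i+1)$;
* *zoom* to $(f^+,i)$;
* *discard*, leading to $(f-f^+,i)$.

A sequence of moves starts at $(1_{X'},1)$. It stops at its $m$th advance, its $Z$th zoom or its $W$th discard, whichever comes first. In the first case it is *complete*. Let $\mathcal R$ be the family of functions reached by complete sequences. This family does not depend on the sets $J_i$.

No complete sequence is a prefix of another, and each extends to a word with exactly $m$ advances, $Z$ zooms and $W$ discards. So, with $N=\binom{m+Z}{Z}$,
$$N\le(6m/Z)^Z=2^{O(t^3k\log t)},\qquad|\mathcal R|\le N\binom{m+Z+W}{W}\le N(9t)^W=2^{O(rt^3k\log t)}.$$
By (3) we have $N\le\Theta$ and $|\mathcal R|\le\Theta^{r/4}$. By (11), all but a fraction $\Theta^{-r/4}\le2^{-10k}$ of the points $y$ are good for every member of $\mathcal R$. Fix such a $y$.

Given a cell $C$, grow a tree of states from $(1_{X'},1)$, with the same stopping rule. If $\alpha\in J_i$, the state $(f,i)$ has two children, obtained by advancing and by zooming. If $\alpha\notin J_i$, it has one child, obtained by discarding; in this case $f^+$ vanishes on $C$. Thus the functions at the leaves sum to 1 on $C$.

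At a state $(f,i)$ of this tree, the support of $f$ satisfies the first $i-1$ conditions defining $C$. So the functions at complete leaves vanish outside $C$. It follows that
$$1_C=\sum_{\text{complete leaves}}f\;+\;f_0,\qquad0\le f_0\le\sum_{\text{other leaves}}f. \tag{12}$$

Erase the discards from the sequences leading to the leaves. The resulting words are distinct and none is a prefix of another, so there are at most $N$ leaves.

Give a leaf with $j$ zooms and $j'$ advances the weight $\theta^j(1-\theta)^{j'}$. These weights sum to 1. A leaf with $W$ discards has $\mathbb Ef$ at most $(1-\theta)^W$ times its weight, and a leaf with $Z$ zooms has $\mathbb Ef\le\theta^Z$. Hence
$$\mathbb Ef_0\le(1-\theta)^W+N\theta^Z\le2^{-t^2k/12}+2^{-t^3k}.$$
Applying (10) and (7) to (12), we get $\mu_y(C)\ge-N\Theta^{-4}-2^k\,\mathbb Ef_0\ge-\tau$. □

The next proposition prevents errors from growing along a proof. The exchange argument in its first half is related to the one used for sunflowers by Alweiss, Lovett, Wu and Zhang (2021).

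**Proposition 5.2** *Let $X'\subseteq X$ and $a:X\to\mathbb R$. There is a set $X''\subseteq X'$, with $|X'\setminus X''|\le2^{-k/(2b)}|X|$, such that the following holds for all but a fraction $2^{-10k}$ of the points $y$. For every set of the form $S=\{x:a(x)>\beta\}$,*
$$\mu_y(S\cap X')\le2^k\tau\quad\Longrightarrow\quad\mu_y(S\cap X'')\le\tau .$$

**Proof:** Given points $x^1,\dots,x^\ell\in X$ and a *selector* $\pi\in\{1,\dots,\ell\}^E$, let $x^\pi$ be the point whose block $e$ is $x^{\pi_e}_e$.

First take $\ell=6b$. Call two selectors *close* if they agree on more than $k/b$ edges. With $j=\lfloor k/b\rfloor+1$, the fraction of selectors close to a given one is at most $\binom kj(6b)^{-j}\le2^{-k/b}$.

For a given tuple $(x^1,\dots,x^{6b})$, call $\pi$ *isolated* if $x^\pi\in X'$ and every $\pi'$ satisfying
$$x^{\pi'}\in X',\qquad a(x^{\pi'})\ge a(x^\pi)$$
is close to $\pi$. Any two isolated selectors are close, as we see by applying the definition to the one with the smaller value of $a$. So at most a fraction $2^{-k/b}$ of the selectors are isolated.

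For a uniformly random tuple, all selectors are equally likely to be isolated, since the $6b$ entries of each block can be permuted separately. Thus $(1,\dots,1)$ is isolated with probability at most $2^{-k/b}$. Let $\psi(x)$ be this probability conditioned on $x^1=x$, and put
$$X''=\{x\in X':\psi(x)\le2^{-k/(2b)}\}.$$
Markov's inequality gives the required bound on $|X'\setminus X''|$.

Now take $\ell=s$. For a selector $\pi$ let $T_\pi=\{e:\pi_e=1\}$, and let $\Pi$ be the set of selectors with $|T_\pi|\le k/b$. Let $\mathcal B\subseteq X^s$ consist of the tuples for which $x^1\in X''$, but no $\pi\in\Pi$ has both $x^\pi\in X'$ and $a(x^\pi)\ge a(x^1)$.

Among $x^2,\dots,x^s$ choose $b^2$ disjoint groups of $6b-1$ points. If a tuple lies in $\mathcal B$, then $(1,\dots,1)$ is isolated for $x^1$ together with each of these groups. The groups are independent given $x^1$, so $\mathbb E1_{\mathcal B}\le2^{-bk/2}$. Since $\mu_y(\mathcal B)\le\rho_y(1_{\mathcal B})$, Proposition 4.3 with $q=2$ gives
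$$\Pr_y[\mu_y(\mathcal B)>\tau/2]\le4\tau^{-2}16^k2^{-bk/2}\le2^{-11k}. \tag{13}$$

Given $S$, let $f=1_{S\cap X'}$ and $f''=1_{S\cap X''}$. Let $\iota_\pi$ be 1 if $x^1$ and $x^2$ agree on all blocks in $T_\pi$, and 0 otherwise. Define a function on $X^s$ by
$$
\Phi=\Big(1_{\mathcal B}-f''(x^1)+\sum_{\pi\in\Pi}f(x^1)f(x^\pi)\Big)+\sum_{\pi\in\Pi}f(x^1)f(x^2)\big(2^k-2^{b|T_\pi|}\iota_\pi\big).
$$
The first bracket is nonnegative by the definition of $\mathcal B$. The last sum is nonnegative because $b|T_\pi|\le k$. Since $|\Pi|\le s^k$, we have $0\le\Phi\le(4s)^k$.

Let $x^1,\dots,x^s$ be independent and uniform in $X(y,z)$. Then $(x^1,x^\pi)$ has the distribution of $(x^1,x^2)$ conditioned on $\iota_\pi=1$, and this event has probability $2^{-b|T_\pi|}$. The corresponding terms of $\Phi$ cancel on average, leaving
$$\Phi_y=(1_{\mathcal B})_y-f''_y+2^k|\Pi|\,f_y^2. \tag{14}$$

There are at most $|X|+1\le2^{(b+2)k}$ different sets $S$. By (11) and (3), all but a fraction $2^{-11k}$ of the points $y$ are good for all the resulting functions $f$ and $\Phi/(4s)^k$. We also exclude the points counted in (13).

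For any remaining $y$, suppose that $\mu_y(f)\le2^k\tau$. Apply $\mathcal L$ to (14), and use (10) and (3):
$$
\begin{aligned}
\mu_y(f'')&\le\frac\tau2+(2s)^k\Big(4^k(2^k\tau+\Theta^{-4})^2+3\Theta^{-3}\Big)+(4s)^k\Theta^{-4}\\
&\le\frac\tau2+8(32s)^k\tau^2 .
\end{aligned}
$$
This is at most $\tau$, because $s=6t^{12}$ and $\tau=2^{-tk}$. □

We can now bound proofs without branching.

**Theorem 5.3** *For fixed $K$, every $Kn$-premise cutting-plane proof of infeasibility of $\mathcal T_{K,n}$ has length $2^{\Omega(n)}$.*

**Proof:** List the inequalities of $\mathcal T_{K,n}$, followed by the cuts. Suppose that the list has $L\le\frac12\,2^{k/(2b)}$ members. It suffices to derive a contradiction, since $k=\Omega(n)$ and there are $O(n)$ input inequalities.

Write the $i$th inequality as $a_i(x)\le\beta_i(y)$, and let
$$S_i=S_i(y)=\{x\in X:a_i(x)>\beta_i(y)\}.$$
Put $X_0=X$, and obtain $X_i$ by applying Proposition 5.2 to $X_{i-1}$ and $a_i$. These sets do not depend on $y$, and $|X_L|\ge|X|/2$.

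We associate some auxiliary sets with each inequality. If the $i$th inequality is an input, its only auxiliary set is $S_i\setminus X_{i-1}$. If it is a cut with premises $i_1,\dots,i_p$, where $p\le m-1$, put
$$D_j=(X_{i-1}\cap S_{i_j})\setminus(S_{i_1}\cup\dots\cup S_{i_{j-1}}).$$
Its auxiliary sets, counted with multiplicity, are
$$D_j\setminus S_i,\qquad D_j\cap S_{i_{j'}}\ \ (j<j'),\qquad S_{i_j}\cap(X_{i_j}\setminus X_{i-1}).$$
There are at most $m^2$ of them, and
$$\sum_{j=1}^p1_{S_{i_j}\cap X_{i_j}}=1_{S_i\cap X_{i-1}}+\sum_{C\text{ auxiliary}}1_C. \tag{15}$$

To check (15), consider first a point outside $X_{i-1}$. On the right it is counted only by the sets of the third kind, and these match the left side. Next, let a point of $X_{i-1}$ violate exactly $u\ge1$ premises. It lies in exactly one $D_j$. It is counted once by $S_i\cap X_{i-1}$ or by $D_j\setminus S_i$, and $u-1$ times by the sets of the second kind. Finally, a point which violates no premise is not in $S_i$, and is counted on neither side.

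Every auxiliary set is a cell whose ground set and functions $\pm a_j$ do not depend on $y$. Only its thresholds depend on $y$. Hence all but a fraction $L(m^2+1)2^{-10k}\le2^{-8k}$ of the points $y$ have the following two properties:

(a) every auxiliary set $C$ satisfies $\mu_y(C)\ge-\tau$;

(b) the implication of Proposition 5.2 holds at every step from $X_{i-1}$ to $X_i$.

By (7), $\mu_y(X_L)$ is always at most $2^k$ and has mean at least $1/2$. So it is at least $1/4$ for a fraction at least $2^{-k-2}$ of the points $y$. Fix such a $y$ which also satisfies (a) and (b). We claim that
$$\mu_y(S_i\cap X_i)\le\tau\qquad(i=1,\dots,L). \tag{16}$$

Suppose that the $i$th inequality is an input. Then either $S_i$ is empty, or it fixes the three blocks of $x$ at a vertex to values which, with $y$, violate the parity equation there. By Lemma 4.1(i), $\mu_y(S_i)=0$. Property (a) gives $\mu_y(S_i\cap X_{i-1})\le\tau$.

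If it is a cut, then (15), property (a) and the induction hypothesis give
$$\mu_y(S_i\cap X_{i-1})\le(m+m^2)\tau\le2^k\tau.$$
In both cases (b) yields (16).

The last inequality is $0\le-1$, so $S_L=X$. Then (16) says that $\mu_y(X_L)\le\tau<1/4$, a contradiction. □

Branching on variables can be removed as in Dash (2002, Lemma 5.7).

**Lemma 5.4** *For $p\ge2$, a $p$-premise branch-and-cut proof of length $L$ can be converted into a $p$-premise cutting-plane proof of length at most $L$.*

**Proof:** For a node $\nu$, let $\phi_\nu(w)$ be the affine function which counts the branching conditions on the path to $\nu$ violated by a 0-1 point $w$. Replace each cut $a^Tw\le\beta$ at $\nu$ by
$$a^Tw\le\beta+(\|a\|_1+|\beta|)\,\phi_\nu(w).$$
This holds at every 0-1 point with $\phi_\nu\ge1$. At a 0-1 point with $\phi_\nu=0$, the branching conditions hold, and all the modified cuts along the path reduce to the original ones. So each modified cut is a $p$-premise cut from the inputs and the earlier modified cuts.

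At a leaf $\nu$, the last inequality becomes $\phi_\nu\ge1$. At a non-leaf node, $\phi_\nu\ge1$ is a 2-premise cut from the corresponding inequalities of its children. Adding these cuts from the leaves upwards, one for each branching, we reach $0\ge1$ at the root. □

Theorem 5.3 and Lemma 5.4 give our main result.

**Theorem 5.5** *For every positive integer $K$ there is a constant $c>0$ such that, for all sufficiently large members of the family $\mathcal T_{K,n}$, every $Kn$-premise branch-and-cut proof of infeasibility with branching on variables has length at least $2^{cn}$.* □

Taking $K=4$ and applying Lemma 3.1, we obtain the following.

**Theorem 5.6** *The explicit systems $\mathcal T_{4,n}$ have $n$ variables, $O(n)$ nonzero coefficients and no 0-1 solution. Every branch-and-cut proof of their infeasibility which branches on variables and uses split cuts and $N_+$-cuts has length $2^{\Omega(n)}$. This includes proofs with G-C cuts, lift-and-project cuts, $N_0$-cuts and $N$-cuts.* □

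By complete enumeration, the exponents in both theorems are optimal up to a constant factor. The number of premises in Theorem 5.5 is also of the best possible order. Indeed, for an infeasible system with $O(n)$ inequalities, $0\le-1$ is itself a cut with $O(n)$ premises. In particular, the family has to depend on $K$.

## 6 Remaining questions

The constant $c$ given by our argument is very small, and we have not tried to optimize it. Two further questions seem to need other ideas.

**Question 6.1** *Does Theorem 5.6 remain true if the proof may branch on arbitrary split disjunctions?*

Gläser and Pfetsch (2024) prove superpolynomial lower bounds for branch-and-bound trees with such disjunctions. Lemma 5.4 does not apply to them, because the two sides of a general split need not be faces of the cube.

**Question 6.2** *Is there a bound of $2^{\Omega(n)}$, on systems with $O(n)$ nonzero coefficients, when a cut may use arbitrarily many products of pairs of earlier inequalities, or multipliers of higher fixed degree?*

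Such cuts can have a superlinear number of premises. By the remark after Theorem 5.6, a proof would have to use their algebraic form and not only their soundness.
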